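# Lower subgradients of quasiconvex functions on balls of prescribed radius

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a continuous quasiconvex function on the Euclidean space $\mathbb R^n$ and let $\rho>0$. We prove that every point lies at distance at most $\frac\rho2\sqrt{n-1}$ from the set of points at which $f$ has a Plastria subgradient valid on the ball of radius $\rho$. This constant is the best possible one. On every infinite dimensional normed space we construct a uniformly continuous quasiconvex function whose local Plastria subdifferential is empty everywhere. We apply the finite dimensional result to programs with a compact convex feasible set.

**Key words:** Brøndsted–Rockafellar theorem, face, lower subdifferential, optimality conditions, Plastria function, quasiconvex function.

**Mathematics Subject Classification:** 26B25, 90C26, 52A41, 46B20

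## 1 Introduction

This note asks how large a ball can carry a lower subgradient inequality. The necessary conditions of Linh and Penot [10] apply to Plastria functions, whose lower subgradients generate the normal cone to the strict sublevel set. To enlarge their scope, these authors suggest restricting the function to a ball, and they introduce a local subdifferential in which the radius is unspecified. We prescribe the radius $\rho$ and ask how far one may have to move from a given point to find a lower subgradient valid within that radius.

For real-valued continuous quasiconvex functions on an $n$-dimensional space, the answer is a fixed multiple of $\rho$, independent of the function. The best multiple is $\frac12\sqrt{n-1}$ for the Euclidean norm, and more generally $\frac12(n-1)^{1/p}$ for the $\ell_p$ norm with $1\le p\le2$ (Corollaries 4 and 10). In infinite dimensions, restriction to a ball may fail at all points and for all radii simultaneously (Theorem 11). Our examples have no local minimizer, and their modulus of continuity can be taken as close to a Lipschitz modulus as one wishes.

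Lipschitz quasiconvex functions have lower subgradients everywhere ([16], [11]). The criteria in [10, Props. 1–3] rely on convexity up to a change of scale, on calmness along a whole level set, or on the prior existence of a lower subgradient. Quadratic functions are treated in [13], and Hölder functions in [12] by means of a modified inequality. The recent optimality conditions of [9] use a subdifferential adapted to strongly quasiconvex functions. The differentiability theorems of Crouzeix [4] and Rabier [17] cover general continuous quasiconvex functions, in finite dimensions and in separable Banach spaces respectively, but they provide no inequality on a ball. We know of no earlier estimate of the above kind. It can be regarded as a quasiconvex counterpart of the density theorem of Brøndsted and Rockafellar [3].

Our positive results concern the existence of lower subgradients. We neither bound their norms nor assert that they generate the whole normal cone. Existence is enough to obtain a multiplier rule after a translation of a compact convex feasible set, as shown in Section 6.

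Two general methods are borrowed. The descent through faces of decreasing dimension resembles the rounding argument of Beck and Fiala [1]. The examples combine fast oscillations with Baire's theorem, as in convex integration ([7], [5]).

## 2 Preliminaries: lower subgradients on a ball

Throughout, $X\neq\{0\}$ is a real normed space and $f:X\to\mathbb R$ is continuous and quasiconvex. We write
$$K_t:=\{f\le t\},\qquad S_f(x):=K_{f(x)},\qquad S_f^<(x):=\{f<f(x)\}.$$
Open and closed balls are denoted by $B(x,\rho)$ and $\overline B(x,\rho)$, and $N(C,x)$ is the normal cone to a convex set $C$ at $x$. For $\rho>0$ we set
$$\partial^<_\rho f(x):=\{x^*\in X^*:\ f(y)-f(x)\ge\langle x^*,y-x\rangle\ \ \forall y\in S^<_f(x)\cap B(x,\rho)\}.$$
The union of these sets over $\rho>0$ is the local Plastria subdifferential $\partial^<_{loc}f(x)$ of [10]. Let
$$P_\rho(f):=\{x:\partial^<_\rho f(x)\ne\emptyset\},\qquad \kappa(X):=\sup_{f,\,x,\,\rho}\ \rho^{-1}\operatorname{dist}(x,P_\rho(f)).$$

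Until the end of Section 3, $X$ has finite dimension $n$ and $W:=X\setminus\operatorname{cl}P_\rho(f)$.

**Lemma 1** *Every local minimizer of $f$ belongs to $P_\rho(f)$. If $x\in W\cap\operatorname{int}K_t$, then $f(x)<t$.*

**Proof.** A local minimizer $x$ is not in the closure of the convex set $S^<_f(x)$. Hence some $x^*$ satisfies $\langle x^*,y-x\rangle\le-1$ on that set. As $f$ is bounded on $B(x,\rho)$, a large multiple of $x^*$ lies in $\partial_\rho^<f(x)$.

Suppose $x\in\operatorname{int}K_t$ and $f(x)=t$. There is an open half-space $H$, disjoint from $\{f<t\}$, whose closure contains $x$. The points of $H\cap\operatorname{int}K_t$ are local minimizers and accumulate at $x$. Thus $x\notin W$. $\square$

Let $F(x)$ be the smallest face of $S_f(x)$ containing $x$. The linear subspace parallel to it is
$$L(x):=\{l\in X:\ x\pm\theta l\in S_f(x)\text{ for some }\theta>0\}.$$
The point $x$ is relatively interior to $F(x)$, and the relative boundary points of $F(x)$ lie in faces of smaller dimension [18, §18]. If $x\in W$, Lemma 1 shows that $x$, and hence $F(x)$, lies in the boundary of $S_f(x)$. In that case $\dim L(x)\le n-1$ and $f$ is constant on $F(x)$.

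We shall use the identity
$$x+\frac{\theta}{1+\theta}\,v=\frac{\theta}{1+\theta}(x+l+v)+\frac1{1+\theta}(x-\theta l)\qquad(\theta>0).\tag{1}$$

## 3 Existence of lower subgradients in finite dimensions

The next lemma contains the main argument. As the level varies, a face of least dimension moves with an affine velocity. In the absence of lower subgradients, this velocity must vanish within distance $\rho$ of each point, which forces the face to be thin.

**Lemma 2** *Let $G$ be an open set disjoint from $P_\rho(f)$, and let $k\geq 0$ be such that $\dim L(x)\ge k$ for all $x\in G$. Suppose $\bar x\in G$ and $\dim L(\bar x)=k$. Then $k\ge1$, and $\bar x$ lies on a segment of length at most $\rho$ whose endpoints are not in $G$.*

**Proof.** Note that $G\subset W$. For $x\in G$ with $\dim L(x)=k$ we have
$$l\in L(x),\quad[x,x+l]\subset G\quad\Longrightarrow\quad[x,x+l]\subset F(x).\tag{2}$$
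Otherwise the segment would contain a relative boundary point $y$ of $F(x)$, and $f(y)=f(x)$ would give $\dim L(y)<k$.

Assume $\bar x=0$. Set $K:=S_f(0)$ and $L:=L(0)$. Choose a subspace $V$ with $X=L\oplus V$, so that $V\ne\{0\}$, and let $\pi$ be the projection onto $L$ along $V$. Fix $\delta>0$ with $\overline B(0,2\delta)\subset G$. In Steps 1–3, all choices depend on a small $\varepsilon\in(0,\delta)$.

*Step 1: a family of $k$-dimensional faces.* The origin is an extreme point of $K\cap V$, so it is not in the compact convex hull of $\{y\in K\cap V:\|y\|=\varepsilon\}$. Take $u\in V^*\setminus\{0\}$ with $u\le-1$ on this set. By convexity,
$$\{y\in K\cap V:u(y)>-1\}\subset B(0,\varepsilon).$$
Since $0$ is not a minimizer, $K$ has interior points, and (1) shows that $V$ contains one. Scaling it, we get $w\in V\cap\operatorname{int}K$ with $u(w)>-1$. By Lemma 1, the interval $T:=(f(w),f(0))$ is nonempty. For $t\in T$ let
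$$h(t):=\max\{u(y):y\in K_t\cap V\}.$$
The maximizers form a nonempty compact face of $K_t\cap V$ contained in $B(0,\varepsilon)$. Let $x_t$ be an extreme point of this face.

As $u\ne0$ and $f$ is continuous, $f=t$ at every maximizer. Hence $h$ is strictly increasing. It is right continuous by compactness. It is left continuous because $f<t$ on $[w,x_t)$, by Lemma 1. Thus $h$ is a homeomorphism of $T$ onto an open interval.

Since $x_t$ is extreme in $K_t\cap V$, we have $L(x_t)\cap V=\{0\}$. As $x_t\in G$, it follows that $\dim L(x_t)=k$ and $X=L(x_t)\oplus V$. Let $\pi_t$ be the projection onto $L(x_t)$ along $V$.

By (2), $x_t\pm\delta l\in K$ for each unit vector $l\in L(x_t)$. Therefore every cluster point of such vectors, as $\varepsilon\to0$, belongs to $L$. In other words, $\|l-\pi l\|\le o(1)\|l\|$ on $L(x_t)$, uniformly in $t$. Since $\pi\pi_t=\pi$, we obtain
$$\sup_{t\in T}\|\pi_t-\pi\|\to0\qquad(\varepsilon\to0).\tag{3}$$
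We take $\varepsilon$ so small that $\|\pi_t\|\le c:=\|\pi\|+1$ for all $t\in T$.

*Step 2: the velocity.* Consider the nonconstant affine function
$$\varphi_t(y):=h(t)-u(y-\pi_ty),$$
which vanishes on $x_t+L(x_t)$. Given $y\in K_t$, write $y=x_t+l+v$ with $l=\pi_ty$ and $v\in V$, so that $\varphi_t(y)=-u(v)$. If $\theta^{-1}>c\|y\|/\delta$, relations (1) and (2) give
$$x_t+\tfrac\theta{1+\theta}v\in K_t\cap V.$$
Hence $\varphi_t\ge0$ on $K_t$. If $\varphi_t(y)=0$, the displayed point is a maximizer, so $\|v\|\le2\varepsilon(1+\theta^{-1})$. Setting $E_t:=K_t\cap\{\varphi_t=0\}$, we get
$$\|y-\pi_ty\|\le\varepsilon\,(3+2c\|y\|/\delta)\qquad(y\in E_t).\tag{4}$$
Moreover $f=t$ on $E_t$, since $E_t$ lies in the boundary of $K_t$.

For distinct $s,t\in T$ let
$$q_{s,t}=q_{t,s}:=\frac{\varphi_t-\varphi_s}{h(t)-h(s)}.$$
This affine function equals $1$ at $0$ and is invariant under translations by $V$. For $s<t$ it is nonnegative on $F(x_s)$. If $\|y\|\le\delta/c$, the point $x_s+\pi_sy$ belongs to $F(x_s)\cap(y+V)$, so $q_{s,t}(y)\ge0$. Thus the linear part of $q_{s,t}$ has norm at most $c/\delta$.

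Consequently $\tau\mapsto\varphi_{h^{-1}(\tau)}$ is a Lipschitz map into the finite dimensional space of affine functions. By Lebesgue's theorem, this map and the monotone function $h^{-1}$ both have a finite derivative at some point $h(t)$. Fix such a $t$. Then $q:=\lim_{s\to t}q_{s,t}$ exists, and there is an $M$ such that
$$t-s\le M\,(h(t)-h(s))\quad\text{for all }s<t\text{ close to }t.$$
We have $q(0)=1$, and the linear part of $q$ has norm at most $c/\delta$. Letting $s\downarrow t$ shows that $q\ge0$ on $F(x_t)$.

*Step 3: for each $x\in F(x_t)\cap G$ there is $y\in E_t\cap\overline B(x,\rho)$ with $q(y)\le0$.* Write $-\varphi_t=\langle x^*,\cdot-x\rangle$. For each integer $m\ge1$ we have $mx^*\notin\partial^<_\rho f(x)$. So there is $y_m\in B(x,\rho)$ with $s_m:=f(y_m)<t$ and
$$0\le m\,\varphi_t(y_m)<t-s_m.$$
Along a subsequence, $y_m\to y$. Then $y\in E_t$, whence $s_m\to t$. Since $\varphi_{s_m}(y_m)\ge0$, for large $m$ in the subsequence we have
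$$q_{s_m,t}(y_m)\le\frac{\varphi_t(y_m)}{h(t)-h(s_m)}\le\frac Mm .$$
Thus $q(y)\le0$.

*Step 4: passage to the limit.* Take $\varepsilon_j\to0$, and denote by $x_j,\pi_j,q_j$ the objects $x_t,\pi_t,q$ obtained for $\varepsilon_j$. We may assume that $q_j$ converges to an affine function $q_\infty$ with $q_\infty(0)=1$. Let $\beta$ be the norm of the restriction to $L$ of its linear part.

Let $l\in L$ satisfy $[0,l]\subset G$. By (3) and (2), for large $j$ the point $x_j+\pi_jl$ lies in $F(x_j)\cap G$, and these points converge to $l$. Hence $q_\infty(l)\ge0$. Step 3 provides points $y_j$, and any cluster point $y$ of $(y_j)$ satisfies $\|y-l\|\le\rho$ and $q_\infty(y)\le0$. By (3) and (4), $y\in L$. Therefore
$$0\le q_\infty(l)\le\beta\rho.$$
Taking $l=0$ gives $\beta>0$, so $k\ge1$.

Choose a unit vector $e\in L$ with $q_\infty(\lambda e)=1+\beta\lambda$ for all $\lambda$. The component of $0$ in $\{\lambda:\lambda e\in G\}$ is an open interval contained in $[-1/\beta,\rho-1/\beta]$. Its endpoints give the required segment. $\square$

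For $A\subset X$, let $\Lambda_\rho(A)$ be the union of all segments $[a,b]$ with $a,b\in A$ and $\|a-b\|\le\rho$. It contains $A$, and it is closed when $A$ is closed.

**Theorem 3** *Let $f$ be a real-valued continuous quasiconvex function on an $n$-dimensional normed space $X$, and let $\rho>0$. Then $n-1$ successive applications of $\Lambda_\rho$ to $\operatorname{cl}P_\rho(f)$ yield the whole space $X$.*

**Proof.** Let $Z_0:=\operatorname{cl}P_\rho(f)$ and $Z_k:=\Lambda_\rho(Z_{k-1})$. We claim that $\dim L(x)\ge k+1$ for $x\notin Z_k$. For $k=0$ this follows from Lemma 2 with $G=W$. If the claim holds for $k-1$, Lemma 2 with $G=X\setminus Z_{k-1}$ shows that each $x\in G$ with $\dim L(x)=k$ lies in $Z_k$. This proves the claim for $k$. Since $\dim L(x)\le n-1$ on $W$, we get $Z_{n-1}=X$. $\square$

**Corollary 4** *If $\dim X=n$, then $\kappa(X)\le\frac12(n-1)$. For $1\le p\le2$ one has $\kappa(\ell_p^n)\le\frac12(n-1)^{1/p}$.*

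**Proof.** It suffices to show, for any norm when $p=1$ and for the $\ell_p$ norm when $1<p\le2$, that
$$\min(\|a\|^p,\|b\|^p)\le\|x\|^p+(\|a-b\|/2)^p\qquad(x\in[a,b]).\tag{5}$$
Indeed, starting from $x_0\in Z_{n-1}$, one then finds successively $x_i\in Z_{n-1-i}$ with $\|x_i-x_0\|^p\le i(\rho/2)^p$.

For $p=1$, (5) follows from the triangle inequality. For $1<p\le2$, let $\phi(s):=|s|^p$, let $a<b$ be real numbers and let $\theta\in(0,1)$. Then
$$D:=(1-\theta)\phi(a)+\theta\phi(b)-\phi((1-\theta)a+\theta b)=\int_a^b\Gamma(s)\phi''(s)\,ds,$$
where $\Gamma$ is a tent function on $[a,b]$ of height $\theta(1-\theta)(b-a)\le(b-a)/4$. For $0<\lambda<(b-a)/4$, the set $\{\Gamma>\lambda\}$ is an interval of length at most $b-a-4\lambda$. Since $\phi''$ is even and nonincreasing on $(0,\infty)$, its integral over an interval of length $2s$ is at most $2\phi'(s)$. Hence
$$D\le\int_0^{(b-a)/4}2\phi'\Big(\frac{b-a}2-2\lambda\Big)d\lambda=\Big(\frac{b-a}2\Big)^p.$$
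Summing over the coordinates gives (5). $\square$

## 4 Sharpness of the estimate

In our examples the faces of the sublevel sets advance by pivoting about one side after another, at arbitrarily small scales. We begin with a framework which also serves in infinite dimensions.

Fix an increasing homeomorphism $\omega$ of $\mathbb R_+$ with $\omega(s)\ge2s$ and $\omega(s)/s\to\infty$ as $s\to0$. An example is $\omega(s)=s(2+\log^+(1/s))$. Let $\mu:=\omega^{-1}$.

A *profile* on a normed space $Z$ is a continuous function $g:Z\times\mathbb R\to\mathbb R$ which is concave and $1$-Lipschitz in $z$, strictly increasing in $t$, and such that $g(z,t+1)=g(z,t)+1$. Its *associated function* $f:Z\times\mathbb R\to\mathbb R$ is defined by
$$g(z,f(z,y))=y.$$
The sublevel sets of $f$ are the hypographs of the functions $g(\cdot,t)$, and its strict sublevel sets are their interiors. So $f$ is continuous and quasiconvex. It has no local minimizer, being strictly increasing in $y$.

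Let $\mathcal M$ be the set of profiles for which
$$g(z,t+s)-g(z,t)\ge b\,\mu(s)\qquad(z\in Z,\ t\in\mathbb R,\ s\ge0)\tag{6}$$
holds with some $b>1$. Already for $b=1$, (6) implies
$$|f(z,y)-f(z',y')|\le\omega(\|z-z'\|+|y-y'|).$$

We say that $g$ *$(r,\eta)$-stalls* at $(z,t)$ if there are $h\in B(0,r)$, $\tau\in(0,\eta)$ and $\theta>0$ such that
$$\big[g(z,t)-g(z+h,t-\tau)\big]+\theta^{-1}\big[g(z,t)-g(z-\theta h,t)\big]<\eta\tau.\tag{7}$$
This property persists when $r$ or $\eta$ is increased. We say that $g$ $(r,\eta)$-stalls *uniformly on* $A\subset Z$ if there is a $\delta>0$ such that, at each point of $A\times\mathbb R$, (7) holds with a margin of at least $\delta$ and with $\theta\in[\delta,1/\delta]$. When $A$ is compact, stalling at each point of $A\times\mathbb R$ implies uniform stalling, by periodicity and a finite covering.

**Lemma 5** *Give $Z\times\mathbb R$ a norm, equivalent to the product norm, such that $\|(z,y)\|\le\|z\|+\gamma|y|$. If a profile $g$ $(r,\eta)$-stalls at $(z,t)$ for every $\eta>0$, then its associated function satisfies $\partial^<_\rho f(z,g(z,t))=\emptyset$ for all $\rho>(1+\gamma)r$.*

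**Proof.** Let $x:=(z,g(z,t))$ and suppose $x^*\in\partial^<_\rho f(x)$. Then $\lambda:=\langle x^*,(0,1)\rangle>0$. Also $x^*\in N(S_f(x),x)$, because $S^<_f(x)$ is the nonempty interior of the convex set $S_f(x)$.

With $h,\tau,\theta$ as in (7), set
$$x_1:=(z+h,g(z+h,t-\tau)),\qquad x_2:=(z-\theta h,g(z-\theta h,t)).$$
For small $\eta$,
$$\|x_1-x\|\le(1+\gamma)r+\gamma\,(g(z,t)-g(z,t-\eta))<\rho.$$
Hence $\langle x^*,x-x_1\rangle\ge\tau$, while $\langle x^*,x-x_2\rangle\ge0$. Now $(x-x_1)+\theta^{-1}(x-x_2)=(0,D)$, where $D$ is the left side of (7). Thus $\tau\le\lambda D<\lambda\eta\tau$. This gives $\lambda\eta>1$ for all small $\eta$, which is impossible. $\square$

**Lemma 6** *(a) Let profiles $g^N$ converge uniformly to $g\in\mathcal M$. Suppose $g^N(z,t+s)-g^N(z,t)\ge cs$ for all $z$, $t$ and $s\ge0$, with $c>0$ independent of $N$. Then $g^N\in\mathcal M$ for large $N$.*

*(b) Let $\emptyset\ne\mathcal G\subset\mathcal M$. The closure $\overline{\mathcal G}$ of $\mathcal G$ for uniform convergence on bounded sets is a Baire space of profiles satisfying (6) with $b=1$. Its elements which $(r,\eta)$-stall uniformly on a given bounded set form an open subset.*

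**Proof.** (a) Choose $s_0>0$ with $cs\ge2\mu(s)$ on $[0,s_0]$. For $s\ge s_0$, the increment of $g^N$ is at least $b\mu(s)-2\|g^N-g\|_\infty$. This exceeds $\frac{1+b}2\mu(s)$ for all such $s$ once $N$ is large.

(b) The continuous functions which are bounded on bounded sets form a completely metrizable space. Concavity, the Lipschitz bound, the periodicity relation and (6) with $b=1$ pass to limits, and the last of these ensures strict monotonicity. By periodicity, uniform stalling on a bounded set involves only the values of $g$ on a bounded set, with bounded coefficients and a fixed margin. It is therefore an open condition. $\square$

For the rest of this section, $Z=\ell_1^d$ with $d=n-1\ge1$. Fix $\gamma\in(0,1/4)$ and set
$$Q:=[-1,1]^d,\qquad r:=2+2\gamma,\qquad A:=\{z:\min_i|z_i|\le1-3\gamma\}.$$
Consider smooth maps $w=(w_0,\dots,w_d)$ of $(\xi,t)\in\mathbb R^d\times\mathbb R$, $1$-periodic in $t$, such that
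$$\sum_{i=0}^d\big(|w_i|+\|\nabla_\xi w_i\|_1+\|\nabla^2_\xi w_i\|_{2\to2}\big)<\gamma\quad\text{on }Q\times\mathbb R.\tag{8}$$
Define
$$\Phi_w(\xi,t,\sigma):=t+\|\xi\|_2^2+w_0(\xi,t)+\sum_{i=1}^d\sigma_i\,(\xi_i+w_i(\xi,t)),$$
$$g_w(z,t):=\min_{\xi\in Q}\max_{\sigma\in Q}\big(\Phi_w(\xi,t,\sigma)-\langle\xi,z\rangle\big).$$
The maximizers in $\sigma$ form a face $\Sigma_w(\xi,t)$ of $Q$. On this face $\sigma_i$ is free if $\xi_i+w_i(\xi,t)=0$, and equals the sign of this number otherwise.

By (8), $\Phi_w$ is strongly convex in $\xi\in Q$. So the minimizer $\xi_w(z,t)$ is unique. It depends continuously on $(z,t,w)$, for uniform convergence of $w$, and $\nabla_zg_w=-\xi_w$. By the minimax theorem, saddle points $(\xi,\sigma)\in Q\times Q$ exist for each $(z,t)$. They satisfy $\xi=\xi_w(z,t)$ and are characterized by
$$\sigma\in\Sigma_w(\xi,t),\qquad z-\nabla_\xi\Phi_w(\xi,t,\sigma)\in N(Q,\xi).\tag{9}$$

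We use Danskin's theorem [6] in the following form. The maximum of a smooth function over a compact set of parameters has as right derivative the largest of the derivatives at the maximizers, and it is differentiable where the maximizer is unique.

Call $w$ *admissible* if (8) holds and
$$c_w:=\min\{\partial_t\Phi_w(\xi,t,\sigma):\xi\in Q,\ t\in\mathbb R,\ \sigma\in\Sigma_w(\xi,t)\}>0.$$
By Danskin's theorem, $g_w$ is then a profile with $g_w(z,t+s)-g_w(z,t)\ge c_ws$ for $s\geq0$. The map $w=0$ is admissible, and $g_0\in\mathcal M$.

**Lemma 7** *Let $w$ be admissible and let $(\xi,\sigma)$ be a saddle point for $(z,t)$.*

*(a) If $z\in A$, then $\dim\Sigma_w(\xi,t)\ge1$.*

*(b) Suppose $\sigma'\in\Sigma_w(\xi,t)$ differs from $\sigma$ in at most one coordinate and $\partial_t\Phi_w(\xi,t,\sigma')<\eta$. Then $g_w$ $(r,\eta)$-stalls at $(z,t)$.*

**Proof.** (a) Let $\nu$ be the normal vector in (9). If the coordinate $i$ is not free, then $|\sigma_i|=1$ and $\sigma_i\xi_i>-\gamma$, so $\sigma_i\nu_i\ge0$. By (8) and (9),
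$$\sigma_iz_i>2\sigma_i\xi_i+1-\gamma>1-3\gamma.$$
For $z\in A$ this cannot hold for every $i$.

(b) Let $h:=\nabla_\xi\Phi_w(\xi,t,\sigma')-\nabla_\xi\Phi_w(\xi,t,\sigma)$. By (8), $\|h\|_1<r$. By (9), $(\xi,\sigma')$ is a saddle point for $(z+h,t)$, so $g_w(z+h,t)=g_w(z,t)-\langle\xi,h\rangle$. Danskin's theorem gives
$$\begin{aligned}g_w(z+h,t-\tau)&\ge\min_{\xi'\in Q}\big(\Phi_w(\xi',t-\tau,\sigma')-\langle\xi',z+h\rangle\big)\\&=g_w(z,t)-\langle\xi,h\rangle-\tau\,\partial_t\Phi_w(\xi,t,\sigma')+o(\tau).\end{aligned}$$
Thus, for a small $\tau>0$, the first bracket in (7) is less than $\langle\xi,h\rangle+\eta\tau$. The second term in (7) tends to $-\langle\xi,h\rangle$ as $\theta\to0$. So (7) holds for small $\theta$. $\square$

**Lemma 8** *Let $\mathcal G:=\{g_w:w\text{ admissible}\}\cap\mathcal M$, let $A'\subset A$ be compact and let $\eta>0$. Every element of $\mathcal G$ is a uniform limit of elements of $\mathcal G$ which $(r,\eta)$-stall uniformly on $A'$.*

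**Proof.** Let $\mathbb T:=\mathbb R/\mathbb Z$. For admissible $w$, let $D_w$ be the compact set of points of $A'\times\mathbb T$ at which $g_w$ does not $(r,\eta)$-stall. Let $m(w)$ be the maximum of $\dim\Sigma_w(\xi_w(z,t),t)$ on $D_w$, with $m(w):=0$ if $D_w$ is empty. By Lemma 7(a), $m(w)=0$ only in that case.

Suppose $m:=m(w)\ge1$. We construct maps $w^N\to w$ uniformly which, for large $N$, are admissible, have $c_{w^N}$ bounded away from $0$, and satisfy $m(w^N)<m$. In view of Lemma 6(a), at most $d$ repetitions of this step prove the lemma.

*Localization.* For each $m$-dimensional face $\Sigma$ of $Q$, let $E_\Sigma$ be the set of pairs $(\xi_w(z,t),t)$, with $(z,t)\in D_w$, at which $\Sigma_w\supset\Sigma$. This set is compact. By the maximality of $m$, we have $\Sigma_w=\Sigma$ on $E_\Sigma$, so the sets $E_\Sigma$ are pairwise disjoint.

Choose open neighborhoods $U_\Sigma\subset\mathbb R^d\times\mathbb T$ of these sets, with disjoint compact closures, such that on $\operatorname{cl}U_\Sigma$:

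- $\xi_i+w_i$ has the strict sign prescribed by $\Sigma$ for each coordinate which is not free in $\Sigma$;
- $\partial_t\Phi_w>0$ for all $\sigma\in\Sigma$.

Let $\chi_\Sigma$ be a smooth function with values in $[0,1]$, supported in $U_\Sigma$ and equal to $1$ near $E_\Sigma$.

*Decomposition of the velocity.* Let $I$ be the set of free coordinates of $\Sigma$. On $\operatorname{cl}U_\Sigma\times\Sigma$ we can write
$$\partial_t\Phi_w=b_0+\sum_{i\in I}b_i\sigma_i,$$
where the coefficients are smooth functions of $(\xi,t)$ and $b_0>\sum_{i\in I}|b_i|$. Take $\varepsilon>0$ so small that $\tilde b_i:=(b_i^2+\varepsilon)^{1/2}$ satisfy $\sum_{i\in I}\tilde b_i<b_0$. Set
$$c_{\Sigma,i}^\pm:=\frac12\Big(\frac{b_0\tilde b_i}{\sum_{l\in I}\tilde b_l}\pm b_i\Big)>0.$$
Then
$$\partial_t\Phi_w=\sum_{i\in I,\pm}c^\pm_{\Sigma,i}\,(1\pm\sigma_i)\quad\text{on }U_\Sigma\times\Sigma.$$

*Oscillation.* We let these terms act one at a time. Take smooth functions $\vartheta_i^\pm\ge0$ on $\mathbb T$ with mean $1$ and pairwise disjoint supports. Let $\psi_i^\pm$ be a periodic primitive of $\vartheta_i^\pm-1$. Fix $\lambda\in(0,1)$ with $\lambda|\partial_t\Phi_w|<\eta/2$ on $Q\times\mathbb T\times Q$. Define $w^N$ by
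$$\Phi_{w^N}:=\Phi_w+\frac{1-\lambda}N\sum_\Sigma\chi_\Sigma\sum_{i\in I,\pm}c^\pm_{\Sigma,i}\,\psi_i^\pm(Nt)\,(1\pm\sigma_i).$$
This is legitimate because the added term is affine in $\sigma$. That term and its $\xi$-derivatives are $O(1/N)$, so (8) holds for large $N$. Uniformly on $U_\Sigma\times\Sigma$,
$$\partial_t\Phi_{w^N}=\big(1-(1-\lambda)\chi_\Sigma\big)\partial_t\Phi_w+(1-\lambda)\chi_\Sigma\sum_{i\in I,\pm}c^\pm_{\Sigma,i}\,\vartheta^\pm_i(Nt)(1\pm\sigma_i)+O(1/N).\tag{10}$$
This is at least $\lambda\,\partial_t\Phi_w-O(1/N)$. For large $N$ we also have $\Sigma_{w^N}\subset\Sigma$ on $U_\Sigma$. Outside the supports of the $\chi_\Sigma$ nothing has changed. Hence, for large $N$, $w^N$ is admissible and $c_{w^N}$ is bounded away from $0$.

*Decrease of $m$.* Suppose that for infinitely many $N$ there is $(z^N,t^N)\in D_{w^N}$, with a saddle point $(\xi^N,\sigma^N)$, such that $\dim\Sigma_{w^N}(\xi^N,t^N)\ge m$. Along a subsequence, this face is a fixed face $\Sigma$ and $(z^N,t^N)\to(z,t)$. Then $\xi^N\to\xi:=\xi_w(z,t)$.

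As the inequality (7) is strict, $(z,t)\in D_w$. Moreover $\Sigma_w(\xi,t)\supset\Sigma$. Therefore $\dim\Sigma=m$ and $(\xi,t)\in E_\Sigma$, so that $\chi_\Sigma(\xi^N,t^N)=1$ for large $N$.

At most one of the numbers $\vartheta_i^\pm(Nt^N)$, $i\in I$, is nonzero. If there is one, replace the corresponding coordinate of $\sigma^N$ by $\mp1$. This yields $\sigma'\in\Sigma$ at which the sum in (10) vanishes. Thus $\partial_t\Phi_{w^N}(\xi^N,t^N,\sigma')<\eta$ for large $N$. By Lemma 7(b), this contradicts $(z^N,t^N)\in D_{w^N}$. $\square$

**Theorem 9** *Let $n\ge2$ and $0<\alpha<1/2$. There is a quasiconvex function $f:\mathbb R^n\to\mathbb R$ without local minimizers such that $|f(x)-f(x')|\le\omega(C\|x-x'\|_1)$ for some $C$ and, for each $\ell_p$ norm with $1\le p\le\infty$,*
$$P_1(f)\subset\{x:\ |x_i|>\alpha\text{ for }i=1,\dots,n-1\}.$$

**Proof.** Choose $\gamma$ so that $\rho:=2(1+\gamma)^3$ satisfies $(1-3\gamma)/\rho\ge\alpha$. By Lemmas 8 and 6(b), some $g\in\overline{\mathcal G}$ $(r,1/j)$-stalls uniformly on $A\cap\overline B(0,j)$ for every $j\geq1$. Let $f_0$ be its associated function.

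By Lemma 5, for the norm $\|z\|_1+\gamma|y|$, the set $P_\rho(f_0)$ does not meet $A\times\mathbb R$. So $f(z,y):=f_0(\rho z,\rho y/\gamma)$ has the required properties for $p=1$. For the other values of $p$ the unit ball is larger, and $P_1(f)$ can only decrease. $\square$

**Corollary 10** *For $n\ge1$ and $1\le p\le2$,*
$$\kappa(\ell_p^n)=\tfrac12(n-1)^{1/p}.$$
*There is an absolute constant $c>0$ such that $\kappa(X)\ge c\sqrt n$ for every normed space $X$ of finite dimension $n\ge3$.*

**Proof.** The first assertion follows from Corollary 4 and Theorem 9.

For the second, we use the factorization theorem of Bourgain and Szarek [2]. For every $n$-dimensional normed space there is $m\ge n/2$ such that the identity $\ell_2^m\to\ell_\infty^m$ factors through that space, the product of the norms of the two factors being at most an absolute constant $C_0$.

Apply this to $X^*$ and take adjoints. We obtain $U:\ell_1^m\to X$ and $R:X\to\ell_2^m$ with $RU=\mathrm{id}$, $\|U\|\le1$ and $\|R\|\le C_0$. Let $f$ be given by Theorem 9 on $\ell_1^m$ with $\alpha=1/4$. If $x^*\in\partial^<_1(f\circ R)(x)$, testing at the points $x+Uv$ with $\|v\|_1<1$ shows that $U^*x^*\in\partial^<_1f(Rx)$. Hence
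$$C_0\|x\|\ge\|Rx\|_2\ge\tfrac14\sqrt{m-1}\ge\tfrac18\sqrt n.\qquad\square$$

In particular, the number $n-1$ in Theorem 3 cannot be lowered, since fewer steps would improve Corollary 4.

## 5 The infinite dimensional case

In an infinite dimensional space, each new oscillation can use a new direction. The length of the pivoting segments can then tend to zero.

**Theorem 11** *Let $X$ be an infinite dimensional normed space and let $\omega$ be as in Section 4. There is a quasiconvex function $f:X\to\mathbb R$ without local minimizers such that $|f(x)-f(x')|\le\omega(C\|x-x'\|)$ for some $C$ and*
$$\partial^<_{loc}f(x)=\emptyset\qquad\text{for every }x\in X.$$

**Proof.** Using a closed hyperplane $Z$ and a unit vector outside it, identify $X$ with $Z\times\mathbb R$, so that $\|(z,y)\|\le\|z\|+|y|$.

By the Josefson–Nissenzweig theorem ([8], [14]), the dual of an infinite dimensional Banach space contains a weak\* null sequence of unit vectors. Applied to the completion of $Z$, it yields $\zeta_k\in Z^*$ with $\|\zeta_k\|=1$ and $\zeta_k(z)\to0$ for all $z$.

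If $Y\subset Z$ is a closed subspace of finite codimension, then $\|\zeta_k|_Y\|>1/3$ for large $k$. Otherwise, along a subsequence, there would be $\phi_k\in Y^\perp$ with $\|\zeta_k-\phi_k\|\le1/3$ and $\phi_k\to\phi$ in norm. Weak\* lower semicontinuity would give $\|\phi\|\le1/3$, and then $1\le2/3$.

Let $\mathcal G$ be the set of $g\in\mathcal M$ with the following properties:

- $g$ is $M$-Lipschitz in $z$ for some $M<1$;
- its difference quotients in $t$ lie in some interval $[c_1,c_2]\subset(0,\infty)$;
- it is invariant under translation of $z$ by some closed subspace $Y$ of finite codimension.

The profile $g(z,t)=t$ belongs to $\mathcal G$. For integers $i,j\ge1$, let $\mathcal O_{i,j}$ be the set of $g\in\overline{\mathcal G}$ which, for some $k\ge j$, $(1/i,1/j)$-stall uniformly on
$$A_{i,j,k}:=\{z:\|z\|\le j,\ |\zeta_k(z)|\le1/(16i)\}.$$
These sets are open by Lemma 6(b).

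It suffices to prove that they are dense. Indeed, let $g$ then belong to all of them. For given $z$ and $i$, if $j$ is large, then $z\in A_{i,j,k}$ for all $k\ge j$. So $g$ $(r,\eta)$-stalls at every point for all $r,\eta>0$. By Lemma 5, its associated function is as required.

*Preparation.* Let $g\in\mathcal G$, with data $M,c_1,c_2,Y$, and set $r:=1/i$, $\eta:=1/j$. Write $Z=E\oplus Y$ and let $\pi$ be the projection onto $E$ along $Y$. By subtracting a small multiple of $(1+|\pi z|^2)^{1/2}$, where $|\cdot|$ is a Euclidean norm on $E$, we may assume that each $g(\cdot,t)$ is strictly concave on $E$.

Choose $k\ge j$ and $v\in Y$ with $\zeta_k(v)=1$ and $\|v\|<3$. Set $\zeta:=(8/r)\zeta_k$, so that $|\zeta|\le1/2$ on $A_{i,j,k}$.

Fix $\lambda\in(0,1)$ with $\lambda c_2<\eta/2$. Let $\vartheta_+$ and $\vartheta_-$ be $4$ times the indicator functions of $[0,\frac14]+\mathbb Z$ and $[\frac12,\frac34]+\mathbb Z$. For an integer $N\geq 1$ put
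$$\alpha_\pm(t):=\int_0^t\big(\lambda+(1-\lambda)\vartheta_\pm(Ns)\big)\,ds,\qquad\tau:=\frac1{4N}.$$
Then $\alpha_\pm(t+1)=\alpha_\pm(t)+1$ and $|\alpha_\pm(t)-t|\le1/N$. On every interval of length $\tau$, one of the two functions has constant slope $\lambda$.

*The perturbed profile.* For $x\in E$ and $|s|\le1$ let
$$H^N(x,s,t):=\sup_{y\in E}\Big[\tfrac{1+s}2\,g\big(x+(1-s)y,\alpha_+(t)\big)+\tfrac{1-s}2\,g\big(x-(1+s)y,\alpha_-(t)\big)\Big].\tag{11}$$
As a function of $(x,s)$, this is the least concave function equal to $g(x,\alpha_\pm(t))$ for $s=\pm1$. It differs from $g(x,t)$ by at most $c_2/N$. For $\varepsilon>0$ with $M+\varepsilon\|\zeta\|<1$, set
$$g^N(z,t):=\sup_{|s|\le1}\big(H^N(\pi z,s,t)-\varepsilon|\zeta(z)-s|\big).$$
This function is concave and $(M+\varepsilon\|\zeta\|)$-Lipschitz in $z$, and it is invariant under $Y\cap\ker\zeta$. It satisfies $g^N(z,t+1)=g^N(z,t)+1$, and its difference quotients in $t$ lie in $[\lambda c_1,4c_2]$.

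As $N\to\infty$, $g^N$ converges uniformly to $g-\varepsilon(|\zeta|-1)^+$, which belongs to $\mathcal M$. By Lemma 6(a), $g^N\in\mathcal G$ for large $N$. Since $\varepsilon$ is arbitrarily small, it remains to show that $g^N\in\mathcal O_{i,j}$ for large $N$.

*Stalling.* Let $z\in A_{i,j,k}$ and $t\in\mathbb R$, and put $x:=\pi z$, $s:=\zeta(z)$. The concave function $H^N(x,\cdot,t)$ has oscillation at most $2c_2/N$ on $[-1,1]$. Since $|s|\le1/2$, its supergradients at $s$ have modulus at most $4c_2/N$. So $g^N(z,t)=H^N(x,s,t)$ as soon as $4c_2/N\le\varepsilon$.

Replace $\alpha_\pm(t)$ by $t$ in the bracket of (11). The result is a concave function of $y$ with a strict maximum $g(x,t)$ at $y=0$. By compactness and periodicity, there is a $\delta>0$, independent of $(z,t)\in A_{i,j,k}\times\mathbb R$, such that this function is at most $g(x,t)-\delta$ for $\|y\|=r/16$. By concavity, the same bound holds for $\|y\|\ge r/16$. Thus, when $2c_2/N<\delta$, the supremum in (11) is attained at some $y$ with $\|y\|<r/16$.

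Set
$$\tilde y:=y-\zeta_k(y)v+(r/8)v,\qquad z_+:=z+(1-s)\tilde y,\qquad z_-:=z-(1+s)\tilde y.$$
Then $\pi\tilde y=y$, $\zeta(\tilde y)=1$ and $\|\tilde y\|<5r/8$. Hence $\zeta(z_\pm)=\pm1$ and $\|z_\pm-z\|<r$. Moreover,
$$g^N(z,t)=\tfrac{1+s}2\,g(z_+,\alpha_+(t))+\tfrac{1-s}2\,g(z_-,\alpha_-(t)),$$
$$g^N(z_\pm,t')\ge g(z_\pm,\alpha_\pm(t'))\quad\text{for all }t'.$$

Suppose that $\alpha_+$ has slope $\lambda$ on $[t-\tau,t]$, the other case being symmetric. Take $h:=z_+-z$ and $\theta:=(1+s)/(1-s)\in[1/3,3]$, so that $z-\theta h=z_-$. By the last two relations, the left side of (7) for $g^N$ is at most
$$g(z_+,\alpha_+(t))-g(z_+,\alpha_+(t-\tau))\le c_2\lambda\tau<\eta\tau/2.$$
For large $N$ we have $\tau<\eta$, and so $g^N$ $(r,\eta)$-stalls uniformly on $A_{i,j,k}$. $\square$

The function just obtained is nowhere locally a Plastria function in the sense of [10]. The condition $\omega(s)/s\to\infty$ cannot be omitted, since a Lipschitz quasiconvex function has lower subgradients everywhere.

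## 6 Optimality conditions for constrained problems

Let $C\subset X$ be convex. For $a\in X$ consider the problem
$$(\mathcal C_a)\qquad\text{minimize }f(x)\text{ subject to }x\in C+a,$$
and the condition
$$0\in\partial^<_\rho f(\bar x)+N(C+a,\bar x).\tag{12}$$
This is the condition of [10, Prop. 7] with a prescribed radius. If $x^*\in\partial^<_\rho f(\bar x)$ realizes it, then $\bar x$ minimizes $f+\|x^*\|\operatorname{dist}(\cdot,C+a)$ on $B(\bar x,\rho)$. Thus $\rho$ is a radius of exact penalization.

For the function of Theorem 11, (12) fails for all $C$, $a$, $\bar x$ and $\rho$. In finite dimensions it can be achieved by a translation, with no Plastria assumption on $f$. The transfer of subgradients from the value function used below is of the kind studied in [15].

**Proposition 12** *Let $X$ be finite dimensional, let $f:X\to\mathbb R$ be continuous and quasiconvex, and let $C$ be nonempty, compact and convex. Let $\rho>0$ and $\delta>\kappa(X)\rho$. There is $a\in B(0,\delta)$ such that (12) holds at every solution $\bar x$ of $(\mathcal C_a)$ which is not a local minimizer of $f$. No smaller constant can replace $\kappa(X)$.*

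**Proof.** The value function $p(a):=\min_{C+a}f$ is continuous, and its sublevel sets $K_t-C$ are convex. So there are $a\in B(0,\delta)$ and $x^*\in\partial^<_\rho p(a)$.

Let $\bar x$ solve $(\mathcal C_a)$. If $\|h\|<\rho$ and $f(\bar x+h)<f(\bar x)$, then $p(a+h)\le f(\bar x+h)<p(a)$. Hence
$$f(\bar x+h)-f(\bar x)\ge p(a+h)-p(a)\ge\langle x^*,h\rangle,$$
and $x^*\in\partial^<_\rho f(\bar x)$.

If $\bar x$ is not a local minimizer of $f$, take $x_j\to\bar x$ with $f(x_j)<f(\bar x)$. For $y\in(C+a)\cap B(\bar x,\rho)$ we have $p(a+x_j-y)\le f(x_j)<p(a)$. So $\langle x^*,x_j-y\rangle<0$ for large $j$. Passing to the limit and using the convexity of $C$, we get $-x^*\in N(C+a,\bar x)$.

For $C=\{0\}$, the conclusion and Lemma 1 force $a\in P_\rho(f)$. This proves the last assertion. $\square$

Finally, let the feasible set be $C:=\{x:f_1(x)\le0,\dots,f_m(x)\le0\}$. The Gutiérrez subdifferential $\partial^\le f_i(x)$ consists of those $x^*$ for which $f_i(y)-f_i(x)\ge\langle x^*,y-x\rangle$ on $S_{f_i}(x)$. As in [10], a quasiconvex $f_i$ is a *Gutiérrez function* at $x$ if $N(S_{f_i}(x),x)=\mathbb R_+\partial^\le f_i(x)$.

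**Corollary 13** *Let $f,f_1,\dots,f_m$ be real-valued continuous quasiconvex functions on the Euclidean space $\mathbb R^n$. Suppose that $C$ is bounded, that each $f_i$ is a Gutiérrez function at each of its zeros in $C$, and that $f_1,\dots,f_m$ are all negative at some point. Let $\rho>0$ and $\delta>\frac\rho2\sqrt{n-1}$. Then there is $a\in B(0,\delta)$ with the following property. If $\bar x$ minimizes $f(\cdot+a)$ on $C$ and $\bar x+a$ is not a local minimizer of $f$, there are $y_i\ge0$ such that*
$$0\in\partial^<_\rho f(\bar x+a)+\sum_{i:\,f_i(\bar x)=0}y_i\,\partial^\le f_i(\bar x).$$

**Proof.** The sets $\{f_i\le0\}$ have a common interior point. Hence $N(C,\bar x)$ is the sum of their normal cones at $\bar x$ [18, Cor. 23.8.1]. These cones are $\{0\}$ for the inactive constraints and $\mathbb R_+\partial^\le f_i(\bar x)$ for the active ones. The result follows from Proposition 12 and Corollary 10. $\square$
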